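# Debiasing Synthetic Data for All Fully Adjusted Regression Coefficients: The Exact Variance Inflation under Gaussian Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

The output of a generative model can be shifted so that a mean or regression coefficient, chosen in advance, is estimated efficiently. We ask whether one release can do this for all $p$ means and all $p(p-1)$ fully adjusted regression coefficients among $p$ variables, when $p$ grows with the sample size $n$ and $p/n\to\gamma$. We assume a well-conditioned residual covariance and a generator, trained on separate records, whose nuisance errors are $o_p(n^{-1/4})$. For Gaussian residuals and $\gamma>0$, the coefficients of a single synthetic distribution can all be efficient if and only if $\gamma\le 3-2\sqrt2$. For every $\gamma\in(0,1)$ we find the smallest variance inflation that a regular method can guarantee, and attain it by a linear post-processing of the generator's residuals. This factor is strictly below the factor $1/(1-\gamma)$ of least squares on the real data. For $\gamma\ge1$, no finite factor is possible. Below the threshold, Gaussianity can be replaced by fourth-moment conditions and an eigenvalue condition.

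## 1 Introduction

Rubin (1993) proposed synthetic data so that one released file could replace a confidential one in many analyses. When the file comes from a deep generative model, the estimation error of the model passes into these analyses and can invalidate their confidence intervals.

Decruyenaere et al. (2024) remove this error for a given parameter $\theta$ with efficient influence curve (EIC) $\phi$. Using $n$ records $O_l\sim P$, they shift the generator to a distribution $Q$ and draw $m$ synthetic records $\widetilde O_l$ from it. Their main result is that, under sample splitting and nuisance rates faster than $n^{-1/4}$, the analyst's estimator satisfies

$$
\widetilde\theta-\theta(P)=\frac1m\sum_{l=1}^m\phi(\widetilde O_l,Q)+\frac1n\sum_{l=1}^n\phi(O_l,P)+o_p(m^{-1/2})+o_p(n^{-1/2}).\tag{1}
$$

The variance is then approximately $(1/m+1/n)E(\phi^2)$. They construct the shift for a mean and for one regression coefficient. They leave simultaneous debiasing open, and list their low-dimensional setting as a limitation.

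We address both points for the same two kinds of parameter. The analyst may take any of $p$ variables as outcome and any other as exposure, adjusting for the rest and for further covariates. This raises an obstacle that a single target does not have: all coefficients must come from one positive definite matrix.

**Related work.** Raab et al. (2016) obtained the variance $(1/m+1/n)E(\phi^2)$ for parametric generators. Burridge (2003) and Awan and Cai (2020) remove the $1/m$ term by preserving real-data estimates. Wang et al. (2026) calibrate a possibly inconsistent generator to a real-data estimate of a partially linear coefficient, for one outcome and an exposure of fixed dimension. Asiaee and Aryan (2026) preserve a workload of causal moments under differential privacy. Cho et al. (2024) debias one fitted distribution for many parameters, in fixed dimension.

On real data, the entries of a large sparse precision matrix can each be estimated efficiently (Ren et al., 2015; Janková and van de Geer, 2015). The resulting matrix need not be positive definite, so it need not describe any distribution. Spectral shrinkage (Ledoit and Wolf, 2012) gives positive definite matrices, but accepts bias to reduce a global loss. A conflict between positivity and unbiasedness is classical for variance components (LaMotte, 1973). We know of no earlier result that determines its cost for regression coefficients in high dimension.

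**Contributions.** We extend (1) from one coefficient to all $p(p-1)$ of them. Under Gaussian residuals, we determine exactly when this is possible and what replaces (1) otherwise. The table gives the factor that multiplies $E(\phi^2)/n$ in that case, under Assumption 1 below.

| $\gamma=\lim p/n$ | Preserving real-data least squares (no covariates) | This paper (optimal) |
|---|---|---|
| $0<\gamma\le3-2\sqrt2\approx0.172$ | $1/(1-\gamma)$ | $1$ |
| $\gamma=1/2$ | $2$ | $\approx1.10$ |
| $\gamma\uparrow1$ | $(1-\gamma)^{-1}$ | $\sim\frac{3\pi}{5\sqrt5}(1-\gamma)^{-1/2}$ |

Optimality is among regular methods whose estimates are the coefficients of a released distribution or dataset.

Sections 2 and 3 give the set-up, two debiasing methods and their properties. Section 4 gives the matching lower bound, and Section 5 works through sparse graphical models. Section 6 discusses limitations. Derivations are in the Appendix.

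## 2 Notation and Set-Up

We observe independent records $O_l=(X_l,Y_l)\sim P$, $l=1,\dots,n$, with empirical distribution $\mathbb P_n$. The vector $Y\in\mathbb R^p$, $p\ge2$, holds the possible outcomes and exposures. The covariates $X$ take values in an arbitrary space and may be absent. Both $P$ and $p$ may depend on $n$. Define

$$
\mu_P(X)=E_P(Y\mid X),\qquad \Sigma_P=E_P\operatorname{Var}_P(Y\mid X),\qquad \Omega_P=\Sigma_P^{-1},\qquad \psi(O,P)=\Omega_P\{Y-\mu_P(X)\}.
$$

We drop $P$ from the notation for the true distribution, and write $\varepsilon=Y-\mu(X)$. We say that $P$ has *Gaussian residuals* if $\varepsilon\sim N(0,\Sigma)$ independently of $X$.

We write $\|\cdot\|_k$ for the $L_k(P)$ norm, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $e_j$ for the coordinate vectors. The letter $C$ denotes constants that do not depend on $n$.

**Population mean.** The EIC of $E_P(Y)$ is $Y-E_P(Y)$. Every $Q$ constructed below has $E_Q(Y)=\overline Y$, the real sample mean. All $p$ means are thus debiased exactly.

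**Linear regression coefficients.** For a positive definite $\Omega$ and $i\ne j$, let

$$
\theta_{ij}(\Omega)=-\frac{\Omega_{ij}}{\Omega_{ii}},\qquad \sigma_{ij}^2(\Omega)=\frac{\Omega_{ii}\Omega_{jj}-\Omega_{ij}^2}{\Omega_{ii}^2},
$$

and write $\theta_{ij}(P)=\theta_{ij}(\Omega_P)$. This is the coefficient of $Y_j$ in the best approximation of $Y_i$ by $\sum_{k\ne i}\theta_{ik}Y_k+\omega(X)$, with $\omega$ unrestricted. Its EIC is

$$
\phi_{ij}=\psi_i(\psi_j+\theta_{ij}\psi_i)/\Omega_{ii},
$$

which has variance $\sigma_{ij}^2$ under Gaussian residuals. For $p=2$, these are the estimand and EIC of Decruyenaere et al. (2024).

A statement holds *for all pairs* if it holds, for one and the same release, along every deterministic sequence of pairs $i\ne j$.

Let $G$ be the distribution produced by the trained generator. We treat its moments as available, and assume that $\Sigma_G$ is positive definite.

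**Assumption 1.** The eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$ for a fixed $C_0$. The generator $G$ is independent of $O_1,\dots,O_n$, and

$$
r_n=\max_j\big\{\|\psi_j(\cdot,G)-\psi_j\|_2+\|\mu_{G,j}-\mu_j\|_2\big\}=o_p(n^{-1/4}).
$$

Here $\psi_j$ is the residual of the $j$th regression divided by its variance. The assumption is therefore the usual nuisance rate, imposed on each regression. It does not require $\Sigma_G$ to be consistent in operator norm.

## 3 Methodology

The analyst's error is the sum of $\widetilde\theta_{ij}-\theta_{ij}(Q)$ and $\theta_{ij}(Q)-\theta_{ij}(P)$. A larger synthetic sample reduces only the first. The role of debiasing in (1) is to ensure that

$$
\theta_{ij}(Q)-\theta_{ij}(P)=\mathbb P_n\phi_{ij}+o_p(n^{-1/2}).\tag{2}
$$

For one coefficient, Decruyenaere et al. (2024) do so by solving $\mathbb P_n\phi_{ij}(\cdot,Q)=0$. Solving these equations for all pairs does not work in high dimension. For fixed $i$, the functions $\psi_j+\theta_{ij}\psi_i$, $j\ne i$, span the residuals $\varepsilon_j$, $j\ne i$, and the same holds under $Q$. The equations are therefore the normal equations of least squares. For Gaussian data without covariates, their solution has variance $\sigma_{ij}^2/(n-p-1)$, so (2) fails whenever $\gamma>0$.

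We instead construct a positive definite matrix $\widehat\Omega$ directly. Given $\widehat\Omega$, let $Q$ be the distribution obtained from $(X,Y)\sim G$ by the replacement

$$
Y\ \longmapsto\ \mu_G(X)+\overline Y-E_G(Y)+\widehat\Omega^{-1/2}\Omega_G^{1/2}\{Y-\mu_G(X)\}.
$$

Then $E_Q(Y)=\overline Y$ and $\Omega_Q=\widehat\Omega$, and no retraining is needed. Both of our constructions use

$$
\widehat\Sigma=\mathbb P_n\{Y-\mu_G(X)\}\{Y-\mu_G(X)\}^\top.
$$

Their analysis involves the whitened sample covariance $S=\Omega^{1/2}(\mathbb P_n\varepsilon\varepsilon^\top)\Omega^{1/2}$.

### 3.1 Projected debiasing

Start from the one-step matrix of Janková and van de Geer (2015),

$$
\check\Omega=2\Omega_G-\Omega_G\widehat\Sigma\,\Omega_G.
$$

Let $\widehat\Omega$ minimise $\max_{k,l}|\widehat\Omega_{kl}-\check\Omega_{kl}|$ subject to $\widehat\Omega\succeq n^{-1}I$. This is a convex projection of the kind used by Datta and Zou (2017).

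For a perfect generator, $\check\Omega=\Omega^{1/2}(2I-S)\Omega^{1/2}$. Under Gaussian residuals the largest eigenvalue of $S$ tends to $(1+\sqrt\gamma)^2$. Positivity is thus lost at

$$
\gamma_0=3-2\sqrt2.
$$

### 3.2 Spectral debiasing

To go past $\gamma_0$, we replace $2-\lambda$ by a positive function of the eigenvalue $\lambda$. For $0<\gamma<1$, let $\nu_\gamma$ be the Marchenko–Pastur law. It has density $\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}/(2\pi\gamma\lambda)$ between $\lambda_\pm=(1\pm\sqrt\gamma)^2$, mean $1$ and variance $\gamma$. Consider the constraints

$$
\int f\,d\nu_\gamma=1,\qquad \int\lambda f(\lambda)\,d\nu_\gamma(\lambda)=1-\gamma.\tag{3}
$$

The first fixes the scale. The second will cancel the first-order effect of the generator's error. Define

$$
v(f)=\frac1\gamma\int(f-1)^2d\nu_\gamma,\qquad v^*(\gamma)=\inf\{v(f): f\ge0\text{ satisfies (3)}\}.
$$

An *admissible filter* is a sequence $f_n(\lambda)=\sum_{l=1}^k a_{l,n}/(\lambda+t_l)$ with fixed $k$, fixed $t_l>0$ and convergent weights $a_{l,n}$. For large $n$, it must be positive on $[0,\infty)$ and satisfy (3) with $p/n$ in place of $\gamma$. Its *inflation* is $v=v(\lim f_n)$. Spectral debiasing sets

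$$
\widehat\Omega=\sum_{l=1}^k a_{l,n}(\widehat\Sigma+t_l\Sigma_G)^{-1}=\Omega_G^{1/2}f_n\big(\Omega_G^{1/2}\widehat\Sigma\,\Omega_G^{1/2}\big)\Omega_G^{1/2}.
$$

This is a signed combination of ridge estimators, each shrunk towards the generator. The second expression shows that it is positive definite.

**Lemma 1.** *Let $0<\gamma<1$.*

*(a) The unique minimiser in $L_2(\nu_\gamma)$ is $f_*(\lambda)=b(c-\lambda)_+$, with $b,c>0$ determined by (3). Moreover, $1+\gamma v^*(\gamma)=b(c-1+\gamma)$.*

*(b) We have $1\le v^*(\gamma)<1/(1-\gamma)$, with $v^*(\gamma)=1$ exactly when $\gamma\le\gamma_0$. As $\gamma\uparrow1$, $v^*(\gamma)\sim\frac{3\pi}{5\sqrt5}(1-\gamma)^{-1/2}$.*

*(c) There are admissible filters with inflation arbitrarily close to $v^*(\gamma)$.*

### 3.3 Properties

The first result does not assume Gaussianity, homoscedasticity or a correct regression model.

**Theorem 1.** *Let Assumption 1 hold, with $\max_j\|\psi_j\|_4=O(1)$ and $\max_j\|\psi_j(\cdot,G)-\psi_j\|_4=o_p(p^{-1/4})$. Suppose that, for some fixed $\eta>0$, $\lambda_{\max}(S)\le2-\eta$ with probability tending to one. Then projected debiasing satisfies (2) for all pairs.*

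For fixed $p$, the eigenvalue condition follows from the law of large numbers. It also holds if $p/n\to\gamma\in(0,\gamma_0)$ and $\varepsilon$ is a linear image of $p$ independent copies of a fixed centred variable with finite fourth moment. In that case $\lambda_{\max}(S)\to(1+\sqrt\gamma)^2$ (Yin et al., 1988).

If the analyst's estimator is asymptotically linear for $\theta_{ij}(Q)$ with the EIC as influence curve, as Decruyenaere et al. (2024) require, Theorem 1 gives (1) for all pairs.

**Theorem 2.** *Let Assumption 1 hold, let $P$ have Gaussian residuals, and let $p/n\to\gamma\in(0,1)$.*

*(a) Under spectral debiasing with an admissible filter of inflation $v$, for all pairs,*

$$
\theta_{ij}(Q)-\theta_{ij}(P)=\mathbb P_n\phi_{ij}+\frac{\sigma_{ij}}{\sqrt n}\zeta_n,\qquad \Big(\frac{\sqrt n\,\mathbb P_n\phi_{ij}}{\sigma_{ij}},\ \zeta_n\Big)\rightsquigarrow N\big(0,\operatorname{diag}(1,v-1)\big),
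$$

*and $\sigma_{ij}(\widehat\Omega)/\sigma_{ij}\to1$ in probability.*

*(b) Let $\bar r_n=o(n^{-1/4})$ be a deterministic sequence that bounds $r_n$ with probability tending to one. The filter can be varied with $n$, in a way depending only on $C_0$, $(\bar r_n)$ and the dimensions, so that these conclusions hold with $v=v^*(\gamma)$.*

For least squares, we can describe the analyst's error exactly. Suppose that the analyst regresses $Y_i$ on the other coordinates of $Y$ and on $q$ given functions of $X$, including the constant. Assume that these functions have a design matrix of rank $q$, and let $\Pi$ project onto its columns.

**Proposition 1.** *Let $m\ge p+q$.*

*(a) Draw $m$ records from $G$, with $m\times p$ outcome matrix $\mathbf Y$, and suppose that $\Sigma_0=\mathbf Y^\top(I-\Pi)\mathbf Y/(m-q)$ is nonsingular. Release their covariates together with*

$$
\Pi\mathbf Y+(I-\Pi)\mathbf Y\Sigma_0^{-1/2}\widehat\Omega^{-1/2},
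$$

*shifted to have mean $\overline Y$. For every $i\neq j$, least squares returns $\widetilde\theta_{ij}=\theta_{ij}(\widehat\Omega)$, with reported squared standard error $\sigma_{ij}^2(\widehat\Omega)/(m-p-q+1)$.*

*(b) Alternatively, draw $m$ independent records from $Q$ in the setting of Theorem 2. Suppose that $G$ has Gaussian residuals, that the coordinates of $\mu_G$ lie in the span of the $q$ functions, and that $m-p-q\to\infty$. Then, for all pairs,*

$$
\frac{\widetilde\theta_{ij}-\theta_{ij}(P)}{\sigma_{ij}\sqrt{v/n+1/(m-p-q)}}\rightsquigarrow N(0,1).
$$

The exact moment matching in (a) is the device of Burridge (2003), applied to $\widehat\Omega^{-1}$ in place of the real sample covariance.

**Practical implications.** In the setting of Theorem 2, release $m=p+q-1+\lfloor n/v\rfloor$ records as in Proposition 1(a). Ordinary least squares intervals then have asymptotically nominal coverage for all pairs, with no correction by the analyst. With the optimal filter and $\gamma\le\gamma_0$, they also have the efficient length.

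## 4 Optimality

We now show that no other synthesiser can guarantee a smaller factor. Let $P_0$ have $Y\sim N(0,I_p)$, independent of $X$. Let $P_{ij,h}$ be the same distribution with precision matrix $I-hn^{-1/2}(e_ie_j^\top+e_je_i^\top)$, so that $\theta_{ij}=\theta_{ji}=h/\sqrt n$. Under each of these distributions, the generator $G=P_0$ satisfies Assumption 1 with $r_n=O(n^{-1/2})$.

Let $\widehat\Omega$ be any positive definite matrix computed from the $n$ records and independent randomness. It could be the precision matrix of a released distribution, or the inverse residual covariance of a released dataset of any size. Call it *regular with limit $\mathcal L$* if, for all pairs and every $h\in\mathbb R$,

$$
\sqrt n\,\theta_{ij}(\widehat\Omega)-h\rightsquigarrow\mathcal L\qquad\text{under }P_{ij,h}.
$$

Put $v^*(\gamma)=\infty$ for $\gamma\ge1$.

**Theorem 3.** *Let $p/n\to\gamma\in(0,\infty]$. If $\widehat\Omega$ is regular with limit $\mathcal L$, then $\operatorname{Var}(\mathcal L)\ge v^*(\gamma)$.*

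Only convergence in distribution is assumed. The bound therefore cannot be avoided by giving arbitrarily large errors to a vanishing random fraction of the coefficients. Excluding this possibility is the main step of the proof.

**Corollary 1.** *Let $p/n\to\gamma\in(0,\infty]$. Fix $C_0>1$ and $\bar r_n=o(n^{-1/4})$. There is a method that achieves (2) for all pairs, whenever $P$ has Gaussian residuals and Assumption 1 holds with $r_n\le\bar r_n$, if and only if $\gamma\le3-2\sqrt2$.*

*Proof.* Sufficiency is Theorem 2(b) with $v^*(\gamma)=1$. Conversely, suppose that (2) holds at $P=G=P_0$. By Le Cam's third lemma, $\Omega_Q$ is regular with limit $N(0,1)$. Theorem 3 and Lemma 1(b) then give $\gamma\le\gamma_0$. ∎

## 5 Case study: sparse Gaussian graphical models

Suppose that there are no covariates, that $Y$ is Gaussian with covariance eigenvalues in $[1/C_0,C_0]$, and that each column of $\Omega$ has at most $s$ nonzero entries. Let $p/n\to\gamma\in(0,1)$ and $s\log p=o(\sqrt n)$. Reserve $n_0$ records for training, where $\sqrt n\,s\log p\ll n_0\ll n$.

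On half of these records, the nodewise lasso estimates the columns of $\Omega$ with maximal Euclidean error $O_p(\sqrt{s\log p/n_0})$ (van de Geer et al., 2014). Project the estimate, in this maximal column norm, onto the symmetric matrices with eigenvalues in $[1/C_0,C_0]$. This at most doubles the error. Estimate the mean on the other half. The resulting Gaussian generator has $r_n=O_p(\sqrt{s\log p/n_0})=o_p(n^{-1/4})$.

Since $n_0=o(n)$, Theorem 2 applies with no external data and no loss from splitting. In this model each coefficient, taken separately, can be estimated efficiently at every such $\gamma$ (Ren et al., 2015). The inflation above $\gamma_0$ is thus entirely the cost of representing all the estimates by one distribution.

## 6 Discussion

Under Gaussian residuals and the usual $n^{-1/4}$ condition, simultaneous debiasing costs nothing up to $p/n=3-2\sqrt2$. It costs exactly $v^*(\gamma)$ between that point and $1$. From $1$ onwards, no regular synthesiser has a root-$n$ limit of finite variance.

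The results have several limitations. They cover means and fully adjusted coefficients, and give valid intervals for each pair rather than simultaneous bands. Other features of the data may be distorted. In particular, above $\gamma_0$ the optimal filter vanishes on part of the spectrum, so nearly optimal releases have large variance in some directions. Theorem 2 uses rotational invariance, and we have not extended it beyond Gaussian residuals. Theorem 3 concerns analyses that estimate the coefficients of the release, which is the framework of (1). It does not restrict an analyst who decodes the release in some other way. Finally, we make no formal privacy claim and report no experiments.

## A Appendix

### A.1 Derivation of the optimal filter (Lemma 1)

Write $\nu=\nu_\gamma$.

(a) The ratio

$$
\kappa(c)=\frac{\int\lambda(c-\lambda)_+\,d\nu}{\int(c-\lambda)_+\,d\nu}
$$

is continuous on $(\lambda_-,\infty)$, with limits $\lambda_-$ and $1$ at the two ends. Since $\lambda_-<1-\gamma<1$, some $c$ has $\kappa(c)=1-\gamma$. Normalising gives a feasible $f_*$. Every feasible $f\geq 0$ satisfies

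$$
\int ff_*\,d\nu\ge\int f\,b(c-\lambda)\,d\nu=b(c-1+\gamma)=\int f_*^2\,d\nu.
$$

Hence $\int f^2d\nu\ge\int f_*^2d\nu+\int(f-f_*)^2d\nu$. This proves (a), and shows that $c$ is unique.

(b) Under (3), $\operatorname{Cov}_\nu(f,\lambda)=-\gamma$, so

$$
v(f)=1+\gamma^{-1}\int(f-2+\lambda)^2\,d\nu.\tag{4}
$$

Thus $v^*\ge1$, with equality exactly when $2-\lambda\ge0$ on the support, that is, when $\gamma\le\gamma_0$.

The first two inverse moments of $\nu$ are $(1-\gamma)^{-1}$ and $(1-\gamma)^{-3}$. The function $(1-\gamma)/\lambda$ is therefore feasible, with inflation $1/(1-\gamma)$. It differs from $f_*$, which gives the strict upper bound.

Now let $\tau=1-\gamma\to0$ and substitute $\lambda=\tau x$. The density of $\tau^{-1/2}\nu$ in the variable $x$ tends to $1/(\pi\sqrt x)$ and is at most $1/(\pi\gamma\sqrt x)$. Hence $\kappa(\tau x)/\tau\to x/5$ for each $x>0$. Continuity and uniqueness of the root give $c/\tau\to5$. Finally,

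$$
\int f_*^2\,d\nu=\frac{\int(c-\lambda)_+^2\,d\nu}{\{\int(c-\lambda)_+\,d\nu\}^2}\sim\frac{16c^{5/2}/(15\pi)}{\{4c^{3/2}/(3\pi)\}^2}=\frac{3\pi}{5\sqrt c}.
$$

(c) Consider the closed span of the functions $(1+\lambda)/(t+\lambda)$, $t>0$, in $C[0,\infty]$. It contains their $t$-derivatives at $t=1$, and so all polynomials in $1/(1+\lambda)$. It is therefore the whole space.

For small $\alpha>0$, the function

$$
f^\alpha=(1-\alpha)f_*+\alpha(1-\gamma)/\max(\lambda,\lambda_-)
$$

satisfies (3) and has inflation close to $v^*$. Also, $(1+\lambda)f^\alpha$ is continuous on $[0,\infty]$ and at least $\alpha(1-\gamma)$. Approximate $f^\alpha$ by a combination of functions $1/(\lambda+t)$, in the norm $\sup_\lambda(1+\lambda)|f(\lambda)|$.

By density, there are two fixed such combinations whose vectors $(\int f\,d\nu,\int\lambda f\,d\nu)$ are linearly independent. Add multiples of them to enforce (3) at the ratio $p/n$. These multiples converge as $n\to\infty$, and their limits tend to zero with the approximation error. A sufficiently close approximation thus stays positive and has inflation close to $v^*$. ∎

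### A.2 Derivation of the simultaneous expansion (Theorem 1)

Here and in A.3 we condition on $G$. The assumed $o_p$ bounds can be replaced by deterministic $o$ bounds that hold with probability tending to one, so we treat $G$ as deterministic. Put

$$
H=\Omega_G-\Omega,\qquad\delta=\mu-\mu_G,\qquad d=\psi(\cdot,G)-\psi=H\varepsilon+\Omega_G\delta.
$$

Since $E(\varepsilon\mid X)=0$, we have $P(d\psi^\top)=H$ and $\|d_j\|_2^2=|\Sigma^{1/2}He_j|^2+\|(\Omega_G\delta)_j\|_2^2$. In particular,

$$
|He_j|\le Cr_n,\qquad\|(\Omega_G\delta)_j\|_2\le r_n,\qquad\|\delta_j\|_2\le r_n.\tag{5}
$$

Also $E\max_j|(\mathbb P_n-P)d_j^2|^2\le(p/n)\max_j\|d_j\|_4^4=o(1/n)$. Hence $\max_j\mathbb P_nd_j^2=o_p(n^{-1/2})$.

**The one-step matrix.** Expanding $\check\Omega=2\Omega+2H-\mathbb P_n(\psi+d)(\psi+d)^\top$ gives

$$
\check\Omega=\Omega-(\mathbb P_n-P)\psi\psi^\top-(\mathbb P_n-P)(d\psi^\top+\psi d^\top)-\mathbb P_ndd^\top.
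$$

Each entry of the last two terms is $o_p(n^{-1/2})$. For the first of them, this follows from $\|d_k\psi_l\|_2\le\|d_k\|_4\|\psi_l\|_4\to0$.

**The projection.** On the event $\lambda_{\max}(S)\le2-\eta$, we have $\mathbb P_n\psi\psi^\top\preceq(2-\eta)\Omega$. Let $\alpha=\eta/(4C_0)$. The inequalities

$$
(\psi+d)(\psi+d)^\top\preceq(1+\eta/4)\psi\psi^\top+(1+4/\eta)dd^\top,\qquad 2H\succeq-\alpha I-H^2/\alpha
$$

then give

$$
\check\Omega+H^2/\alpha+(1+4/\eta)\mathbb P_ndd^\top\succeq(\eta/2)\Omega-\alpha I\succeq\alpha I.
$$

For large $n$, the left side is feasible in the projection. The matrix added to $\check\Omega$ is positive semidefinite, so its largest absolute entry lies on the diagonal. That entry is $o_p(n^{-1/2})$. The projection therefore moves every entry by $o_p(n^{-1/2})$, and

$$
\widehat\Omega_{kl}=\Omega_{kl}-(\mathbb P_n-P)\psi_k\psi_l+o_p(n^{-1/2}).
$$

Substitute this in the identity

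$$
\theta_{ij}(\widehat\Omega)-\theta_{ij}=-(\widehat\Omega_{ij}+\theta_{ij}\widehat\Omega_{ii})/\widehat\Omega_{ii}.\tag{6}
$$

Since $\Omega_{ij}+\theta_{ij}\Omega_{ii}=0$, we obtain (2). ∎

### A.3 Derivation of the limit under spectral debiasing (Theorem 2)

**Step 1: whitening.** The vectors

$$
u=\frac{\Omega^{1/2}e_i}{\sqrt{\Omega_{ii}}},\qquad w=\frac{\Omega^{1/2}(e_j+\theta_{ij}e_i)}{\sigma_{ij}\sqrt{\Omega_{ii}}}
$$

are orthonormal. They are combinations of $\Omega^{1/2}e_i$ and $\Omega^{1/2}e_j$ with bounded coefficients. With $\Theta=\Sigma^{1/2}\widehat\Omega\Sigma^{1/2}$, identity (6) and the definition of $\phi_{ij}$ give

$$
\theta_{ij}(\widehat\Omega)-\theta_{ij}=-\sigma_{ij}\frac{u^\top\Theta w}{u^\top\Theta u},\qquad\mathbb P_n\phi_{ij}=\sigma_{ij}\,u^\top Sw.\tag{7}
$$

Let $Z$ and $D$ be the $n\times p$ matrices with rows $n^{-1/2}\varepsilon_l^\top\Omega^{1/2}$ and $n^{-1/2}\delta(X_l)^\top\Omega^{1/2}$. Then $S=Z^\top Z$. The entries of $Z$ are independent $N(0,1/n)$ and independent of $D$.

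Put $B=\Sigma^{1/2}\Omega_G\Sigma^{1/2}$ and $\Delta=B-I$. By (5), for $z\in\{u,w\}$, each of

$$
|\Delta z|^2,\quad \|\Delta\|_F^2/p,\quad E|DBz|^2,\quad E\|DB\|_F^2/p,\quad E\operatorname{tr}(DBD^\top)/p\tag{8}
$$

is $O(r_n^2)$. For the last one, use $\operatorname{tr}(DBD^\top)=\sum_j\mathbb P_n\{\delta_j(\Omega_G\delta)_j\}$.

**Step 2: consequences of invariance.** Fix $t>0$. Let $R=(S+tI)^{-1}$ and $g(t)=\int(\lambda+t)^{-1}d\nu_{p/n}$. We use three standard facts (Yin et al., 1988; Bai and Silverstein, 2004). The spectral distribution of $S$ tends to $\nu_\gamma$, the probability that $\lambda_{\max}(S)\le5$ tends to one, and $\operatorname{tr}(R)/p=g(t)+O_p(1/n)$.

(i) If $h_n\to h$ uniformly on $[0,5]$, with $h$ continuous, then for $z\in\{u,w\}$,

$$
\sqrt n\,u^\top h_n(S)w\rightsquigarrow N\big(0,\operatorname{Var}_{\nu_\gamma}(h)/\gamma\big),\qquad z^\top h_n(S)z=\bar h_n+O_p(n^{-1/2}),
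$$

where $\bar h_n=\operatorname{tr}h_n(S)/p$. Results of this type are well known (Bai et al., 2007), and the Gaussian case is short. Given the eigenvalues $\lambda_k$, the coordinates of $(u,w)$ in the eigenbasis are distributed as $V(V^\top V)^{-1/2}$, where $V$ has independent $N(0,I_2)$ rows $V_k$. The $2\times2$ matrix of $h_n(S)-\bar h_nI$ on $(u,w)$ is thus distributed as

$$
(V^\top V)^{-1/2}\sum_k\{h_n(\lambda_k)-\bar h_n\}(V_kV_k^\top-I_2)\,(V^\top V)^{-1/2}.
$$

Lindeberg's theorem gives both claims.

(ii) The component of $Rz$ orthogonal to $z$ is rotationally invariant in $z^\perp$. So, for a matrix $A$ independent of $Z$,

$$
E(|ARz|^2\mid A)\le2t^{-2}\{|Az|^2+\|A\|_F^2/(p-1)\}.
$$

By (8), $|\Delta Rz|$ and $|DBRz|$ are $O_p(r_n)$.

(iii) Given $S$ and $D$, the vector $ZRz$ is uniform on a sphere in $\mathbb R^n$ of radius at most $t^{-1/2}$.

**Step 3: one ridge matrix.** Let $\Gamma=(Z+D)^\top(Z+D)+tB^{-1}$, so that $\Gamma^{-1}=\Sigma^{1/2}(\widehat\Sigma+t\Sigma_G)^{-1}\Sigma^{1/2}$. Write $(Z+D)B=Z+N$, where $N=Z\Delta+DB$. By (ii), $|NRz|=O_p(r_n)$.

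Take $BRz$ as an approximate solution of $\Gamma x=z$. Its residual is

$$
s_z=z-\Gamma BRz=-D^\top ZRz-(Z+D)^\top NRz.
$$

We have $\Gamma^{-1}\preceq B/t$ and $(Z+D)\Gamma^{-1}(Z+D)^\top\preceq I$. Together with (iii) and (8), this gives

$$
s_z^\top\Gamma^{-1}s_z\le\frac2t|B^{1/2}D^\top ZRz|^2+2|NRz|^2=O_p(r_n^2).
$$

For $z,z'\in\{u,w\}$, expand $s_z^\top\Gamma^{-1}s_{z'}$ and use $I-SR=tR$. This yields the exact identity

$$
\begin{aligned}
z^\top\Gamma^{-1}z'={}&z^\top(R+tR\Delta R)z'-(ZRz)^\top DBRz'-(ZRz')^\top DBRz\\
&-(NRz)^\top NRz'+s_z^\top\Gamma^{-1}s_{z'}.
\end{aligned}
$$

The two terms containing $DB$ are $O_p(r_n/\sqrt n)$, by (ii) and (iii). The last two are $O_p(r_n^2)$. Hence

$$
z^\top\Gamma^{-1}z'=z^\top(R+tR\Delta R)z'+o_p(n^{-1/2}).\tag{9}
$$

In particular, $z^\top\Gamma^{-1}z=g(t)+o_p(1)$.

**Step 4: the first-order term.** Let $x$ and $y$ be the components of $Ru$ and $Rw$ orthogonal to both $u$ and $w$. By (i), $u^\top Ru$ and $w^\top Rw$ equal $g(t)+O_p(n^{-1/2})$. Also, $u^\top Rw$ and $u^\top R^2w$ are $O_p(n^{-1/2})$. It follows that $x^\top y=O_p(n^{-1/2})$.

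The pair $(x,y)$ is bounded, and its law is invariant under rotations of $\{u,w\}^\perp$. So $z^\top\Delta x$ and $z^\top\Delta y$ are $O_p(r_n/\sqrt p)$ for $z\in\{u,w\}$. For the same reason, $\hat x=x/|x|$ satisfies $|\Delta\hat x|=O_p(r_n)$.

Given $x$, the component $y'$ of $y$ orthogonal to $x$ is rotationally invariant in a space of dimension $p-3$. Therefore

$$
x^\top\Delta y=(x^\top y)\,\hat x^\top\Delta\hat x+x^\top\Delta y'=O_p(r_n/\sqrt n).
$$

Collecting these terms in (9) gives

$$
u^\top\Gamma^{-1}w=u^\top Rw+t\,g(t)^2\,u^\top\Delta w+o_p(n^{-1/2}).\tag{10}
$$

**Step 5: cancellation.** Put $\gamma_n=p/n$. The Marchenko–Pastur equation $\gamma_ntg^2+(t+1-\gamma_n)g=1$ can be written as

$$
\gamma_n\,t\,g(t)^2=\int\frac{\lambda-1+\gamma_n}{\lambda+t}\,d\nu_{\gamma_n}.
$$

By (3), $\sum_la_{l,n}t_lg(t_l)^2=0$ and $\sum_la_{l,n}g(t_l)=1$. Summing (9) and (10) over the filter gives

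$$
u^\top\Theta w=u^\top f_n(S)w+o_p(n^{-1/2}),\qquad u^\top\Theta u\to_p1,\qquad w^\top\Theta w\to_p1.
$$

The $\{i,j\}$ block of $\widehat\Omega$ is thus consistent, and so is $\sigma_{ij}(\widehat\Omega)$. By (7),

$$
\zeta_n=-\sqrt n\,u^\top\{f_n(S)+S\}w+o_p(1).
$$

Let $f=\lim f_n$. Under $\nu_\gamma$, the function $f+\lambda$ is uncorrelated with $\lambda$, and by (4) it has variance $\gamma(v-1)$. Part (a) follows from (i) and the Cramér–Wold device.

For (b), note that (a) holds along every sequence $(P,G,i,j)$ with the given $C_0$ and $r_n\le\bar r_n$. It therefore holds uniformly over this class, in a metric for weak convergence. Take admissible filters with inflations $v_k\to v^*(\gamma)$. Choose increasing $n_k$ such that, for $n\ge n_k$, the $k$th filter is positive and its uniform error is at most $1/k$. Use that filter for $n_k\le n<n_{k+1}$. ∎

### A.4 Derivation of the analyst's error (Proposition 1)

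Let $K$ be the inverse Gram matrix of the released outcomes after projecting out the $q$ functions. By block inversion, the least squares coefficient is $\theta_{ij}(K)$. Its reported squared standard error is $\sigma^2_{ij}(K)/(m-p-q+1)$. Neither changes when $K$ is multiplied by a positive scalar. In (a), $K=\widehat\Omega/(m-q)$, which proves the claim.

In (b), condition on $Q$ and on the synthetic covariates. Then $K^{-1}$ is Wishart with $m-q$ degrees of freedom and scale $\widehat\Omega^{-1}$. The inverse of the $\{i,j\}$ block of $K$ is Wishart with $k=m-p-q+2$ degrees of freedom, and its scale is the inverse of that block of $\widehat\Omega$. Thus

$$
\sqrt k\,\{\widetilde\theta_{ij}-\theta_{ij}(Q)\}/\sigma_{ij}(\widehat\Omega)
$$

has Student's $t_k$ distribution, independently of $Q$. Combining this with Theorem 2 proves (b). ∎

### A.5 Derivation of the lower bound (Theorem 3)

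It suffices to treat $\gamma<1$. If $\gamma\ge1$, apply that case to the leading block of size $\lfloor\gamma'n\rfloor$, treating the other columns of the data as independent randomness. Then let $\gamma'\uparrow1$ and use Lemma 1(b). We may also assume that $\mathcal L$ has finite variance. All probabilities below are under $P_0$.

**Step 1: convolution.** Put $T_{ij}=\sqrt n\,\theta_{ij}(\widehat\Omega)$. Let $\bar S$ be $S$ with its eigenvalues capped at $5$, so that $\bar S=S$ with probability tending to one. Put $\xi_{ij}=\sqrt n\,\bar S_{ij}$.

The log likelihood ratio of $P_{ij,h}^n$ to $P_0^n$ is $h\xi_{ij}-h^2/2+o_p(1)$. Hájek's (1970) convolution theorem gives, for all pairs,

$$
(T_{ij},\xi_{ij})\rightsquigarrow(\xi+U,\xi),\qquad \xi\sim N(0,1),\quad U\text{ independent of }\xi,\quad\xi+U\sim\mathcal L.\tag{11}
$$

For completeness, let $(T,\xi)$ be any subsequential limit. Regularity and Le Cam's third lemma give $Ee^{\mathrm isT+h\xi-h^2/2}=e^{\mathrm ish}Ee^{\mathrm isT}$ for real $h$. Analytic continuation to $h=\mathrm i(y-s)$ gives $Ee^{\mathrm is(T-\xi)+\mathrm iy\xi}=e^{s^2/2}Ee^{\mathrm isT}\,e^{-y^2/2}$, which is (11).

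From now on, $(i,j)$ is a uniformly random ordered pair of distinct indices, independent of everything else. The convergence in (11) is uniform over pairs, so it holds for this random pair too.

**Step 2: concentration.** Let $\varphi$ be Lipschitz on $[0,5]$. Then $\sqrt n\,\varphi(\bar S)$ is a $C$-Lipschitz function of the standard Gaussian data matrix $\sqrt nZ$, in Frobenius norm. To see this, apply the Lipschitz function $x\mapsto\varphi(\min(x^2,5))$ to the symmetric matrix

$$
\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}.
$$

The lower right block of the result is $\varphi(\bar S)$, and Lipschitz functions act on symmetric matrices with the same Lipschitz constant in Frobenius norm.

By sign symmetry, the off-diagonal entries of $\varphi(\bar S)$ have mean zero. We also use the following consequence of Gaussian concentration. If $J\ge2$ centred functions of the data are each $L$-Lipschitz, the expected maximum of their squares is at most $CL^2\log J$.

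**Step 3: the diagonal is nearly constant.** Fix $\alpha\in(0,1)$, and let

$$
\mathcal E=\{(k,l):\widehat\Omega_{ll}>(1+\alpha)\widehat\Omega_{kk}\}.
$$

This set is determined by an ordering of the indices and one cut point per index. It thus has at most $p!(p+1)^p$ possible values.

Fix $h>0$ and a nonzero Lipschitz function $\chi\ge0$ supported in $[h,h+1]$. The sum of $\chi(\xi_{kl})$ over any fixed set of pairs is $Cp$-Lipschitz in the data. By Step 2, its expected maximal deviation over the possible sets is $O(p\sqrt{p\log p})=o(p^2)$. Hence

$$
E\big[1\{(i,j)\in\mathcal E\}\chi(\xi_{ij})\big]=\Pr\{(i,j)\in\mathcal E\}\,E\chi(\xi)+o(1).
$$

Now $T_{ij}=T_{ji}\widehat\Omega_{jj}/\widehat\Omega_{ii}$. If $(i,j)\in\mathcal E$ and $\xi_{ij}\ge h$, at least one of $T_{ij}$ and $T_{ji}$ must differ from $\xi_{ij}$ by $\alpha h/4$ or more. By (11), the limit superior of the left side is at most $2\Pr(|U|\ge\alpha h/4)E\chi(\xi)$. Divide by $E\chi(\xi)$ and let $h\to\infty$. This shows that $\Pr\{(i,j)\in\mathcal E\}\to0$, and so $\widehat\Omega_{jj}/\widehat\Omega_{ii}\to_p1$.

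Let $M$ be $\widehat\Omega$ rescaled to have unit diagonal, and put

$$
\rho_n=-\sqrt n\,M_{ij}=T_{ij}(\widehat\Omega_{ii}/\widehat\Omega_{jj})^{1/2}.
$$

Then $(\rho_n,\xi_{ij})\rightsquigarrow(\rho,\xi)$, where $\rho=\xi+U\sim\mathcal L$ and $E(\rho\xi)=1$.

**Step 4: positivity.** With $b,c$ from Lemma 1, let

$$
f_-(\lambda)=b(\lambda-c)_+=f_*(\lambda)+b(\lambda-c).
$$

Lemma 1(a) gives $\int f_-\,d\nu_\gamma=\gamma(b-v^*)$. Define

$$
F_n=\sqrt n\,f_*(\bar S)_{ij},\qquad W_n=\sqrt n\,f_-(\bar S)_{ij}=F_n+b\,\xi_{ij}.
$$

By Step 2, both are centred and bounded in every $L_k$. Moreover,

$$
EF_n^2\le\frac{n}{p(p-1)}E\|f_*(\bar S)-I\|_F^2\to v^*.
$$

We will test $M$ against the positive semidefinite matrix $f_-(\bar S)$. Since $\rho_n$ need not be uniformly integrable, we first remove the large eigenvalues of $M$.

The expected spectral distribution of $M$ has mean one. Along a subsequence, it converges to a law $\varpi$ with mean at most one. Put $A(K)=\int_{[0,K]}\lambda^2\,d\varpi$. Then $A(K)\le K$ and, by Fubini's theorem, $\int_1^\infty A(K)K^{-2}dK\le1$. Since $\int_2^\infty dK/(K\log K)=\infty$, there is a sequence of values $K\to\infty$, all at least $2$, along which

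$$
A(K)\log K/K\to0.\tag{12}
$$

For each such $K$, write $M=M_K+L_K$, where $M_K$ keeps the eigenvalues that are at most $K$. Both parts are positive semidefinite, and $L_K$ has rank at most $p/K$. Correspondingly, write $\rho_n=\rho_{K,n}+\ell_{K,n}$. Let $\ell'_{K,n}$ be $\ell_{K,n}$ clipped to $[-K^2,K^2]$ and rounded towards zero to a multiple of $1/K$. We have

$$
\limsup_nE\rho_{K,n}^2\le\limsup_n\frac{n}{p(p-1)}E\|M_K\|_F^2\le A(K)/\gamma.
$$

These countably many variables are therefore tight. Pass to a subsequence along which they converge jointly with $(\rho_n,\xi_{ij},F_n,W_n)$, and drop the index $n$ for the limits. Then

$$
E\ell_K^2=E(\rho-\rho_K)^2\le C\{1+A(K)\}.\tag{13}
$$

Here and below, $C$ does not depend on $K$.

The diagonal of $M_K$ lies in $[0,1]$, so

$$
0\le\frac1pE\operatorname{tr}\{M_Kf_-(\bar S)\}\le\frac1pE\operatorname{tr}f_-(\bar S)-\frac{p-1}{n}E(\rho_{K,n}W_n).
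$$

The products $\rho_{K,n}W_n$ are bounded in $L_{4/3}$, hence uniformly integrable. Taking limits gives

$$
E(\rho_KW)\le b-v^*.\tag{14}
$$

**Step 5: the low-rank part cannot help.** We use Warren's (1968) theorem in the form given by Goldberg and Jerrum (1995). It states that $J$ real polynomials of degree at most two in $k\le J$ variables have at most $(16eJ/k)^k$ sign patterns in $\{-,0,+\}^J$.

Write $L_K=VV^\top$, where $V$ has $p\lceil p/K\rceil$ entries. Let $\Lambda$ be the matrix with zero diagonal whose off-diagonal entries are those of $-\sqrt nL_K$, clipped and rounded as above. It is determined by the signs of at most $Cp^2K^3$ quadratics in $V$. For $p\ge K$, it therefore lies in a deterministic set of cardinality at most $\exp(Cp^2\log K/K)$.

For each nonzero $\Lambda_0$ in this set, $\sqrt n\operatorname{tr}\{\Lambda_0f_-(\bar S)\}/\|\Lambda_0\|_F$ is centred and $C$-Lipschitz in the data. Step 2 and the Cauchy–Schwarz inequality give

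$$
|E(\ell'_{K,n}W_n)|\le\frac{(E\|\Lambda\|_F^2)^{1/2}\,(Cp^2\log K/K)^{1/2}}{p(p-1)}\le C\Big\{E(\ell_{K,n}'^{\,2})\frac{\log K}{K}\Big\}^{1/2}.
$$

For fixed $K$ the variable $\ell'_{K,n}$ is bounded, so this inequality passes to the limit. So do the closed relations

$$
|\ell'_K|\le|\ell_K|,\qquad|\ell_K-\ell'_K|\le K^{-1}+|\ell_K|1\{|\ell_K|\ge K^2\}.
$$

By (13), $E\ell_K^2\le CK$. The inequalities of Hölder and Markov then give

$$
E|(\ell_K-\ell'_K)W|\le C/K+CK^{1/2}(K^{-3})^{1/4}\le CK^{-1/4}.
$$

Consequently,

$$
|E(\ell_KW)|\le C\Big[\{1+A(K)\}\frac{\log K}{K}\Big]^{1/2}+CK^{-1/4}.
$$

By (12), this tends to zero along the chosen values of $K$.

**Step 6: conclusion.** Since $\rho=\rho_K+\ell_K$, Step 5 and (14) give $E(\rho W)\le b-v^*$. As $W=F+b\xi$ and $E(\rho\xi)=1$, this says that $E(\rho F)\le-v^*$. Finally, $EF=0$ and $EF^2\le v^*$, so

$$
(v^*)^2\le\operatorname{Cov}(\rho,F)^2\le v^*\operatorname{Var}(\mathcal L).
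$$

Hence $\operatorname{Var}(\mathcal L)\ge v^*(\gamma)$. ∎
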